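\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newcommand{\vect}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}
\newcommand{\Bc}{\mathcal{B}_c}
\newcommand{\hM}{\hat{M}}
\newcommand{\hN}{\hat{N}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hV}{\hat{V}}
\newcommand{\hK}{\hat{K}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Hankel Norm Formula for Coprime Factor Robustness of Discrete-Time LTV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stabilizable discrete-time linear time-varying (LTV) plant with normalized coprime factorizations. A theorem of Djouadi expresses a guaranteed stability margin of the plant through the norm of a time-varying Hankel operator. Its proof rests on commutant lifting for nest algebras. We prove the formula, with a misprinted exponent corrected, using only square roots of positive operators and a telescoping sum. The argument is a time-varying form of the lurking isometry method, and it produces a minimizer by a recursion that runs forward in time. We also show that the formula gives the classical optimal margin when the plant is time-invariant.
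\end{abstract}
\end{frontmatter}

\section*{Definitions and Notation}
\begin{itemize}
\item $\ell^2$ is the Hilbert space of square summable signals $(x_0,x_1,\dots)$. The entries may be scalars or vectors of a fixed finite dimension, which we suppress.
\item $P_n$ is the orthogonal projection onto the times $0,\dots,n$, and $P_{-1}:=0$. We put $Q_n:=I-P_n$. The projection onto the single time $n\ge 0$ is $E_n:=Q_{n-1}-Q_n$.
\item A bounded operator $A$ is causal if $P_nAQ_n=0$ for all $n$, that is, if its matrix is (block) lower triangular. Equivalent conditions are $P_nA=P_nAP_n$ and $AQ_n=Q_nAQ_n$. We write $\Bc$ for the bounded causal operators between the signal spaces at hand.
\item $S$ is the unit delay. An operator in $\Bc$ is time-invariant if it commutes with $S$, that is, if its matrix is Toeplitz.
\item $\mathcal{A}_2$ is the Hilbert space of causal Hilbert--Schmidt operators, and $\mathcal{P}$ is the orthogonal projection of the Hilbert--Schmidt class onto it.
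\end{itemize}
The adjoint of $A$ is written $A^\star$.

\section{Introduction}
For a linear time-invariant (LTI) plant, the best stability margin against perturbations of the normalized coprime factors is $(1-h^2)^{1/2}$, where $h$ is the Hankel norm of the factors. Glover and McFarlane \cite{GM} found this formula by state space methods. Georgiou and Smith \cite{GS} gave an operator theoretic proof and showed that the same number measures optimal robustness in the gap metric. For LTV plants, coprime factorizations were developed in \cite{DS} and the geometry of the gap in \cite{FGS}. Feintuch bounded the maximal margin from both sides \cite{F93} and related coprime factor balls to balls in the time-varying gap \cite{F94}.

Djouadi \cite[Theorem 3]{Dj} showed that one of Feintuch's bounds is given by the Glover--McFarlane formula, with a time-varying Hankel operator in place of the classical one. His proof dilates two representations of the algebra of causal operators and applies the commutant lifting theorem for nest algebras \cite{Ball,Dav}. It then identifies the lifting as a multiplication operator, recovers a minimizer by finite rank approximation, and inverts a compressed operator to reach the Hankel norm. Two other theorems could replace commutant lifting. One is Arveson's distance formula \cite{Arv}, usually proved by trace class duality or by repeated matrix completion followed by a weak limit. It leads to a different Hankel operator, whose norm must still be converted. The other is the operator corona theorem with sharp constant of Katsoulis, Moore and Trent \cite{KMT}, which contains the whole existence problem.

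In this paper we prove the formula without invoking any of these theorems. The setting is that of \cite{Dj}: discrete time and normalized coprime factors. The problem is to find a causal right inverse of least norm for the row formed by the left factors. The Hankel norm makes a certain operator positive at each time, and two consecutive operators of this family differ only by terms attached to a single instant. This gives a contraction for each instant, and running these contractions in succession produces the optimal inverse. The construction works on the infinite horizon and at the optimal value. It needs no dilation, duality, matrix completion or compactness argument.

The device of reading an isometry off an identity between positive operators is not ours. It is the lurking isometry method, which Ball and Trent \cite{BT} applied to the time-invariant corona problem; see \cite{tH} for an account and \cite{WBP} for its use in constructing optimal LTI right inverses. The closest time-varying work we know is that of Constantinescu, Sayed and Kailath \cite{CSK}, who obtain triangular contractions from displacement equations. The statement of Lemma \ref{lem2} below is a special case of the results of \cite{KMT}. Our contribution is the direct derivation of the margin formula by this method.

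Section \ref{s2} fixes the factorizations and the uncertainty model. Section \ref{s3} contains two lemmas, the theorem and its proof. Section \ref{s4} concludes.

\section{Coprime Factorizations and Uncertainty Balls}\label{s2}
An LTV system is a lower triangular matrix, not necessarily bounded on $\ell^2$. It is invertible as a system when its diagonal entries are invertible. As in \cite{DS,Dj}, a stabilizable plant is given by factorizations $P=NM^{-1}=\hM^{-1}\hN$ and a double Bezout identity, with all entries in $\Bc$. In terms of
\[
G:=\vect{M}{N},\quad L:=(-\hN,\ \hM),\quad K_0:=\vect{U}{V},\quad \hK_0:=(\hV,\ -\hU),
\]
the Bezout identity reads
\begin{equation}\label{bez}
\vect{\hK_0}{L}(G,\ K_0)=\begin{pmatrix}I&0\\0&I\end{pmatrix},\qquad G\hK_0+K_0L=I.
\end{equation}
Both factorizations are normalized:
\begin{equation}\label{norm}
G^\star G=I,\qquad LL^\star=I.
\end{equation}
For $Q\in\Bc$ put
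\[
K_Q:=K_0+GQ,\qquad \hK_Q:=\hK_0-QL.
\]
Then (\ref{bez}) also holds with $K_Q,\hK_Q$ in place of $K_0,\hK_0$. If $K\in\Bc$ and $LK=I$, the last identity in (\ref{bez}) gives $K=K_0+G(\hK_0K)$. Likewise, $T\in\Bc$ and $TG=I$ give $T=\hK_0+(TK_0)L$. Hence
\begin{equation}\label{inv}
\begin{aligned}
\{K_Q: Q\in\Bc\}&=\{K\in\Bc: LK=I\},\\
\{\hK_Q: Q\in\Bc\}&=\{T\in\Bc: TG=I\}.
\end{aligned}
\end{equation}

A system $C$ stabilizes a plant $\tilde P$ if $I-C\tilde P$ is invertible as a system and the closed-loop operator
\begin{equation}\label{loop}
\vect{I}{\tilde P}(I-C\tilde P)^{-1}(I,\ -C)
\end{equation}
is bounded. The ball $B_s(P,r)$ consists of the plants having a right coprime factorization $\tilde P=\tilde N\tilde M^{-1}$ whose column $\tilde G:=\binom{\tilde M}{\tilde N}$ satisfies $\|\tilde G-G\|<r$. The maximal stability margin $r_{opt}$ is the supremum of those $r$ for which one controller stabilizes all of $B_s(P,r)$.

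\section{The Stability Margin and the Hankel Norm}\label{s3}
Define $r_o$ and $r_\infty$ by
\begin{equation}\label{ro}
r_o^{-1}:=\inf_{Q\in\Bc}\left\|\vect{U}{V}+\vect{M}{N}Q\right\|,\qquad
r_\infty^{-1}:=\inf_{m\ge0}\ \inf_{Q\in\Bc}\|K_QQ_m\|.
\end{equation}
Feintuch's bounds \cite[p.~257]{F93}, which are also the starting point of \cite{Dj}, state that
\begin{equation}\label{fein}
r_o\le r_{opt}\le r_\infty.
\end{equation}
We will reprove the first inequality. The second is used only in the last clause of Theorem \ref{main}.

When $M$ and $N$ are time-invariant, the maximal margin of the LTI theory \cite{GM,GS} is the number $b_{opt}$ given by
\[
b_{opt}^{-1}:=\inf\{\|T\|:\ T\in\Bc \text{ time-invariant},\ TG=I\}.
\]

Following \cite{Pow}, the Hankel operator with bounded symbol $X$ acts on $\mathcal{A}_2$ by $H_XA:=(I-\mathcal{P})(XA)$. Put
\[
h:=\Bigl\|H_{\binom{\hM^\star}{\hN^\star}}\Bigr\|=\|H_{L^\star}\|.
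\]
The two norms agree because the symbols differ only in the order and sign of their entries. The next two lemmas show that the size of $h$ and the existence of a small causal right inverse of $L$ are governed by the same condition on a number $r>0$:
\begin{equation}\label{pos}
LQ_nL^\star\ \ge\ r^2Q_n\qquad\text{for all } n\ge-1.
\end{equation}

\begin{lemma}\label{lem1}
Let $L\in\Bc$ with $LL^\star=I$, and let $r>0$. Then (\ref{pos}) holds if and only if $r^2\le 1-h^2$.
\end{lemma}

\noindent{\bf Proof.}
Put $H_n:=P_nL^\star Q_n$. The squared Hilbert--Schmidt norm of a matrix is the sum of the squared norms of its columns. A column of $A\in\mathcal{A}_2$ belonging to time $n+1$ is an arbitrary vector $x\in Q_n\ell^2$, and the corresponding column of $H_{L^\star}A$ is $P_nL^\star x=H_nx$. Therefore $h=\sup_{n\ge-1}\|H_n\|$. Causality and $LL^\star=I$ give
\[
LQ_nL^\star=Q_nL(I-P_n)L^\star Q_n=Q_n-H_n^\star H_n.
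\]
So the $n$th inequality in (\ref{pos}) says that $\|H_n\|^2\le1-r^2$.
\eop

\begin{lemma}\label{lem2}
Let $L\in\Bc$ and $r>0$. Then (\ref{pos}) holds if and only if there is $F\in\Bc$ with $\|F\|\le1$ and $LF=rI$.
\end{lemma}

\noindent{\bf Proof.}
If $F$ exists, then $rQ_n=(LQ_n)(FQ_n)$ by causality. Multiplying each side by its adjoint gives $r^2Q_n=LQ_n(FQ_nF^\star)Q_nL^\star\le LQ_nL^\star$.

Conversely, assume (\ref{pos}) and put
\[
D_n:=(LQ_nL^\star-r^2Q_n)^{1/2},\qquad n\ge-1.
\]
Since $P_nLQ_n=0$, we have $P_nD_n^2P_n=0$, and so $P_nD_n=0$. Since $Q_{n-1}=Q_n+E_n$,
\begin{equation}\label{step}
D_n^2+LE_nL^\star=D_{n-1}^2+r^2E_n,\qquad n\ge0.
\end{equation}
Thus the rule
\[
(D_nx,\ E_nL^\star x)\longmapsto(D_{n-1}x,\ rE_nx),\qquad x\in\ell^2,
\]
preserves norms. It therefore defines an isometry from a subspace of $\ell^2\oplus E_n(\ell^2\oplus\ell^2)$ into $\ell^2\oplus E_n\ell^2$. Extend it by continuity to the closure of that subspace and by zero on the orthogonal complement. Its adjoint $W_n$ is a contraction, and
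\begin{equation}\label{W}
(D_n,\ L)\,W_n=(D_{n-1},\ rI)\qquad\text{on }\ell^2\oplus E_n\ell^2.
\end{equation}
For an input $u\in\ell^2$, define states $\xi_n$ and outputs $y_n$ by
\begin{equation}\label{rec}
\xi_{-1}:=0,\qquad \vect{\xi_n}{y_n}:=W_n\vect{\xi_{n-1}}{E_nu},\qquad n\ge0.
\end{equation}
From $\|W_n\|\le1$ and (\ref{W}) we get
\begin{align*}
\|\xi_n\|^2+\|y_n\|^2&\le\|\xi_{n-1}\|^2+\|E_nu\|^2,\\
D_n\xi_n+Ly_n&=D_{n-1}\xi_{n-1}+rE_nu.
\end{align*}
Both relations telescope:
\begin{equation}\label{tel}
\sum_{k=0}^n\|y_k\|^2\le\|P_nu\|^2,\qquad D_n\xi_n+L\sum_{k=0}^ny_k=rP_nu.
\end{equation}
The signal $y_k$ is supported at time $k$ and is a linear function of $P_ku$. By the first relation in (\ref{tel}), $Fu:=\sum_{k\ge0}y_k$ therefore defines a causal contraction. Apply $P_n$ to the second relation. Since $P_nD_n=0$ and $P_nLP_n=P_nL$, we obtain $P_nLFu=rP_nu$ for every $n$. Hence $LF=rI$.
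\eop

We can now prove Theorem 3 of \cite{Dj}. Its formula is printed there with $r_o^{-2}$ on the left. This is a misprint: $r_o\le1$, and equations (26) and (37) in the proof in \cite{Dj} combine to give $r_o^2$, as stated here.

\begin{theorem}\label{main}
Let $P$ be a discrete-time LTV plant with coprime factorizations satisfying (\ref{bez}) and (\ref{norm}).
\begin{itemize}
\item[(i)] The infimum defining $r_o$ in (\ref{ro}) is attained, and
\begin{equation}\label{formula}
r_o^2=1-\Bigl\|H_{\binom{\hM^\star}{\hN^\star}}\Bigr\|^2.
\end{equation}
\item[(ii)] The number $r_o$ is a guaranteed stability margin: $r_o\le r_{opt}$.
\item[(iii)] If $M$ and $N$ are time-invariant, then $r_o=r_\infty=b_{opt}$. By (\ref{fein}), this common value is also $r_{opt}$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.}
(i) Let $r>0$. By (\ref{inv}) and Lemma \ref{lem2}, with $F=rK_Q$, and then by Lemma \ref{lem1},
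\[
\|K_Q\|\le1/r\ \text{ for some }Q\in\Bc
\quad\Longleftrightarrow\quad(\ref{pos})
\quad\Longleftrightarrow\quad r^2\le1-h^2.
\]
The left side holds for $r=1/\|K_0\|$, so $h<1$. Thus $\|K_Q\|$ has the least value $(1-h^2)^{-1/2}$. This completes the proof of the formula.

The remaining parts interpret $r_o$ and use standard arguments. Both need a comparison of $K_Q$ with $\hK_Q$ (cf.\ \cite{GS,FGS}). Put $R:=G^\star K_Q$. Multiplying $G\hK_Q+K_QL=I$ on the left by $G^\star$ gives $\hK_Q=G^\star-RL$. Multiplying the same identity on the right by $L^\star$ then gives $K_Q=L^\star+GR$. By (\ref{norm}) and $LG=0$,
\[
\|G^\star-RQ_mL\|^2=1+\|RQ_m\|^2=\|K_QQ_m\|^2,\qquad m\ge-1.
\]
Since $Q_{-1}=I$ and $\hK_QQ_m=(G^\star-RQ_mL)Q_m$, it follows that
\begin{equation}\label{dual}
\|\hK_Q\|=\|K_Q\|,\qquad \|\hK_QQ_m\|\le\|K_QQ_m\|.
\end{equation}

(ii) This is the small gain argument. Let $0<r<r_o$, and use (\ref{dual}) to choose $Q$ with $\|\hK_Q\|<1/r$. We may assume that $\hV+Q\hN$ is invertible as a system. Indeed, the determinant of its $n$th diagonal entry is a polynomial in the $n$th diagonal entry of $Q$. This polynomial does not vanish at $-M_{nn}^{-1}U_{nn}$, because $M\hV-U\hN=I$. So an arbitrarily small change of the diagonal of $Q$ makes all these determinants nonzero.

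Let $C:=(\hV+Q\hN)^{-1}(\hU+Q\hM)$. For $\tilde P\in B_s(P,r)$, the operator
\[
(\hV+Q\hN)(I-C\tilde P)\tilde M=\hK_Q\tilde G=I+\hK_Q(\tilde G-G)
\]
is invertible in $\Bc$ by the Neumann series. Hence (\ref{loop}) is defined and equals the bounded operator $\tilde G(\hK_Q\tilde G)^{-1}\hK_Q$. So $r\le r_{opt}$.

(iii) By (\ref{inv}) and (\ref{dual}) we have $b_{opt}\le r_o$, and $r_o\le r_\infty$ is clear from (\ref{ro}). To prove $r_\infty\le b_{opt}$ we average over time, as in \cite{Arv}. Fix $Q$ and $m$, and put
\[
T_k:=\frac1k\sum_{j=m+1}^{m+k}(S^\star)^j\hK_QS^j.
\]
Each $T_k$ is causal, and $T_kG=I$ because $G$ commutes with $S$. Moreover $\|T_k\|\le\|\hK_QQ_m\|$, because $S^j=Q_mS^j$ for $j>m$, and $\|S^\star T_kS-T_k\|\le2\|\hK_Q\|/k$. A weak operator cluster point $T$ of $(T_k)$ is therefore a causal Toeplitz left inverse of $G$. By (\ref{dual}),
\[
b_{opt}^{-1}\le\|T\|\le\|\hK_QQ_m\|\le\|K_QQ_m\|.
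\]
Taking the infimum over $Q$ and $m$ gives $r_\infty\le b_{opt}$.
\eop

\noindent{\bf Remark 1.}
The proof exhibits a minimizer. If $F$ is the system (\ref{rec}) for $r=r_o$, then $Q=r_o^{-1}(\hV,\ -\hU)F$ attains the infimum defining $r_o$. Unlike the description by Schmidt pairs in \cite{Dj}, this does not require the Hankel operator to be compact or to attain its norm.

\medskip
\noindent{\bf Remark 2.}
It is noted in \cite{Dj} that the method used there also applies to $r_\infty$. The same is true here. Fix $m\ge0$. If $\|K_QQ_m\|\le1/r$, the first paragraph of the proof of Lemma \ref{lem2}, with $F=rK_QQ_m$, gives the inequalities (\ref{pos}) for $n\ge m$. Conversely, assume these inequalities and start (\ref{rec}) from $\xi_m=0$. This produces a causal contraction $F=FQ_m$ with $LF=rQ_m$. Then $K:=K_0P_m+F/r$ is a causal right inverse of $L$ with $\|KQ_m\|\le1/r$. By (\ref{inv}) and the proof of Lemma \ref{lem1},
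\[
\min_{Q\in\Bc}\|K_QQ_m\|=\Bigl(1-\sup_{n\ge m}\|H_n\|^2\Bigr)^{-1/2},
\qquad
r_\infty^2=1-\limsup_{n\to\infty}\|H_n\|^2.
\]

\section{Conclusion}\label{s4}
For discrete-time LTV plants with normalized coprime factors, the Hankel norm formula (\ref{formula}) follows from two readings of the inequalities (\ref{pos}). Normalization turns them into a bound on the Hankel norm. The one-step identity (\ref{step}) turns them into a contractive causal system that inverts the left factors up to the scalar $r$. This recursion replaces commutant lifting in the proof and also supplies an optimal parameter $Q$.

\begin{thebibliography}{99}
\bibitem{Arv} W. Arveson, Interpolation problems in nest algebras, J. Funct. Anal. 20 (1975) 208--233.
\bibitem{Ball} J.A. Ball, Commutant lifting and interpolation: the time-varying case, Integral Equations Operator Theory 25 (1996) 377--405.
\bibitem{BT} J.A. Ball and T.T. Trent, Unitary colligations, reproducing kernel Hilbert spaces, and Nevanlinna--Pick interpolation in several variables, J. Funct. Anal. 157 (1998) 1--61.
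\bibitem{CSK} T. Constantinescu, A.H. Sayed and T. Kailath, Displacement structure and completion problems, SIAM J. Matrix Anal. Appl. 16 (1995) 58--78.
\bibitem{DS} W.N. Dale and M.C. Smith, Stabilizability and existence of system representations for discrete-time time-varying systems, SIAM J. Control Optim. 31 (1993) 1538--1557.
\bibitem{Dav} K.R. Davidson, Nest Algebras, Longman Scientific \& Technical, 1988.
\bibitem{Dj} S.M. Djouadi, On robustness in the gap metric and coprime factor uncertainty for LTV systems, arXiv:1207.6743 (2012).
\bibitem{F93} A. Feintuch, Robustness for time-varying systems, Math. Control Signals Systems 6 (1993) 247--263.
\bibitem{F94} A. Feintuch, Gap metric robustness for linear time-varying systems, Linear Algebra Appl. 208/209 (1994) 209--221.
\bibitem{FGS} C. Foias, T.T. Georgiou and M.C. Smith, Robust stability of feedback systems: a geometric approach using the gap metric, SIAM J. Control Optim. 31 (1993) 1518--1537.
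\bibitem{GS} T.T. Georgiou and M.C. Smith, Optimal robustness in the gap metric, IEEE Trans. Automat. Control 35 (1990) 673--686.
\bibitem{GM} K. Glover and D. McFarlane, Robust stabilization of normalized coprime factor plant descriptions with $H^\infty$-bounded uncertainty, IEEE Trans. Automat. Control 34 (1989) 821--830.
\bibitem{tH} S. ter Horst, Rational matrix solutions to the Leech equation: the Ball--Trent approach revisited, arXiv:1301.5116 (2013).
\bibitem{KMT} E.G. Katsoulis, R.L. Moore and T.T. Trent, Interpolation in nest algebras and applications to operator corona theorems, J. Operator Theory 29 (1993) 115--123.
\bibitem{Pow} S.C. Power, Commutators with the triangular projection and Hankel forms on nest algebras, J. London Math. Soc. (2) 32 (1985) 272--282.
\bibitem{WBP} S. Wahls, H. Boche and V. Pohl, Zero-forcing precoding for frequency selective MIMO channels with $H^\infty$ criterion and causality constraint, arXiv:0803.0428 (2008).
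\end{thebibliography}

\end{document}
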